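# Sharp Communication Thresholds and Conditional Time Lower Bounds for Discrete Relational Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational clustering asks for $k$ centers for the results of a join, without computing the join. In the discrete version the centers must be join results. The best known algorithms lose a factor $2+\varepsilon$ for $k$-median and $4+\varepsilon$ for $k$-means, on top of the factor of the clustering routine they call. We determine how far these losses can be reduced on acyclic joins with polynomially bounded integer values.

Our unconditional bounds count the bits that the relations exchange per join key, and so also bound the number of counting, sampling and nearest neighbor calls to the join. With a budget linear in $k$, up to factors polynomial in the query size and the logarithm of the relation size $N$, the approximation threshold is exactly $\sqrt2$ for $k$-median and $2$ for $k$-means. Every larger factor is achievable. Every smaller factor requires $k^{1+\Omega(1)}$ bits per key, and $\Omega(k^2)$ for $k$-means, already with $O(\log k)$ attributes. When the number of attributes is unbounded, factor $1+\varepsilon$ costs $k^{\Theta(1/\varepsilon^2)}$ bits per key.

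For a fixed query, we reduce both losses to $1+\varepsilon$ in $\tilde O(kN)$ time. Under the Orthogonal Vectors hypothesis, no factor below the threshold can be achieved on all fixed acyclic queries in $O(k^{1-\delta}N)$ time, for any $\delta>0$.

## 1 Introduction

Clustering is often used to choose a few records that stand for a large dataset. For this purpose the centers should be actual records, since the average of several customers or transactions need not describe any of them. This leads to the discrete versions of $k$-median and $k$-means.

In a relational database, the records to be clustered are usually the results of a join, which can be far more numerous than the stored tuples. Relational algorithms avoid listing them. They make a number of passes over the tables, each of which counts or samples the join results in some region, and then cluster a small weighted summary.

Esmailpour and Sintos [13] showed that for unrestricted centers this approach loses only a factor $1+\varepsilon$. For discrete centers they lose $2+\varepsilon$ for $k$-median and $4+\varepsilon$ for $k$-means. Their later work [14] reduces the number of passes from about $k^2$ to about $k$ and keeps the same factors. The loss arises because a summary can preserve the cost of every solution while omitting the join results that make the best centers.

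In this paper we ask how much of this loss is necessary. We show that part of it can be removed at no extra cost, locate the exact point where this stops, and bound the cost of going further.

### 1.1 Notation and problem definition

**Join queries.** Let $q$ be a join of $m$ relations over $d$ attributes, and let $\mathbf D$ be an instance with at most $N$ tuples per relation. The results $q(\mathbf D)$ are points in $\mathbb R^d$. We assume that $q$ is *acyclic*: its relations can be arranged in a *join tree* in which those containing any given attribute are connected. All values are integers in $[0,\Delta)$, where $\Delta$ is a power of two and $N\le\Delta\le N^{O(1)}$.

For a *fixed* query, $m$ and $d$ are constants. The notation $\tilde O$ hides factors polynomial in $\log N$, and $O^*$ hides factors polynomial in $m$, $d$ and $\log N$. Approximation parameters are constants, and the hidden factors may depend on them.

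**Clustering.** We treat both objectives together. Let $z=1$ for $k$-median and $z=2$ for $k$-means, and set
$$\tau=2^{z/2}.$$
Let $\phi(p,\mathcal S)$ be the Euclidean distance from $p$ to the nearest point of $\mathcal S$. For a set $P$ with weights $w$, equal to $1$ by default, let $\mathrm{cost}_{\mathcal S}(P)=\sum_{p\in P}w(p)\phi(p,\mathcal S)^z$.

**Definition 1.1 (Discrete relational clustering).** A *solution* is a nonempty set $\mathcal S\subseteq q(\mathbf D)$ with $|\mathcal S|\le k$. Let $\mathsf{opt}$ be the least value of $\mathrm{cost}_{\mathcal S}(q(\mathbf D))$ over all solutions. A solution is a *$\lambda$-approximation* if its cost is at most $\lambda\cdot\mathsf{opt}$.

We assume $|q(\mathbf D)|>k$, since otherwise all results can be listed. Hence $\mathsf{opt}\ge1$.

**Communication.** A *key* of an edge of the join tree is a projection of a tuple, from either endpoint, onto the attributes that the two endpoints share. Let $\nu$ be one plus the number of keys, summed over the edges.

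**Definition 1.2 (Bits per key).** In a *protocol*, each relation is held by a separate party with unlimited computing power and access to randomness. The parties write on a shared blackboard. At the end, one party must know a correct output with probability at least $2/3$. The protocol uses *$b$ bits per key* if it writes at most $b\nu$ bits.

A pass of Yannakakis' algorithm [26] sends one aggregate per key. Thus a lower bound on bits per key is also a lower bound on the number of passes, up to an $O^*(1)$ factor.

### 1.2 Related work

Curtin et al. [10] and Moseley et al. [21] gave the first constant factor algorithms for relational $k$-means. Suppose a $\gamma$-approximation routine for explicit point sets is available. For a fixed acyclic query, Esmailpour and Sintos obtain a discrete $(2^z+\varepsilon)\gamma$-approximation in time $\tilde O(k^2N+k^4)$ [13], and more recently in time $\tilde O(kN)$ [14], plus the time of the routine. The grids in [13] have size exponential in $d$.

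The closest lower bounds concern subroutines. Moseley et al. [21] show that computing cluster sizes on a join is #P-hard. Esmailpour, Hu and Sintos [12] prove conditional space-time tradeoffs for range and nearest neighbor queries on joins. Hu [18] gives tight output-sensitive bounds for join-aggregate queries in the semiring model. The communication cost of clustering has been studied for explicit point sets split by rows [7] or by columns [11]. We know of no earlier lower bound relating the approximation factor of discrete relational clustering to its dependence on $k$.

We borrow several tools. The embedding in Section 3.2 is close to the Johnson coverage embedding of Cohen-Addad, Karthik and Lee [9]. Lemma 4.3 is a parallel form of the Aaronson–Wigderson protocol [1], used in the manner of [2, 23]. Our coreset combines heavy cells in shifted grids [6, 16] with stratified sampling [8].

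Sets of candidate centers go back to Matoušek [20]. Ours use exponential grids [17], averages of small samples [19], and Weiszfeld's reweighting [24]. We do not claim as new the fact that a single cluster contains a $\tau$-approximate center.

### 1.3 Our results

For $1\le\lambda<\tau$, define
$$r=r(\lambda)=\begin{cases}\lfloor 2/(2-\lambda^2)\rfloor+1&\text{for $k$-median,}\\ 2&\text{for $k$-means.}\end{cases}$$
Table 1 summarizes the results.

| Query | Factor $\lambda$ | Upper bound | Lower bound | Source |
|---|---|---|---|---|
| fixed | $2^z+\varepsilon$ | $\tilde O(k^2)$ | | [13] |
| fixed | $2^z+\varepsilon$ | $\tilde O(k)$ | | [14] |
| fixed | $1<\lambda<\tau$ | $\tilde O(k)$ | $\Omega(k)$ | **new** |
| part of the input | $\lambda>\tau$ | $O^*(k)$ | | **new** |
| part of the input | $\lambda<\tau$ | | $\Omega(k^{r/(r-1)})$ | **new** |
| part of the input | $1+\varepsilon$, $\varepsilon\le1/200$ | $O^*(k^{O(1/\varepsilon^2)})$ | $k^{\Omega(1/\varepsilon^2)}$ | **new** |

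*Table 1. Bounds for acyclic joins. An upper bound is the coefficient of $N$ in the running time, excluding the final clustering routine and its factor $\gamma$. The new upper bounds also hold for bits per key. The lower bounds are unconditional bounds on bits per key, for queries that we construct.*

First, we show that $\tau$ is the exact approximation threshold for $O^*(k)$ bits per key (Theorems 4.2 and 5.4). The factors $2$ and $4$ can be replaced by $\sqrt2$ and $2$, with polynomial dependence on $d$. Any further improvement requires either a dependence on $k$ that is polynomially superlinear or a dependence on $d$ that is exponential. For $k$-means, the exponent of $k$ jumps from at most $1$ to at least $2$ at the threshold.

Second, we determine the order of this exponent as the factor approaches $1$. It is $\Theta(1/\varepsilon^2)$ for both objectives.

Third, for a fixed query we give a $(1+\varepsilon)\gamma$-approximation that takes $\tilde O(kN)$ time, plus one call to the routine on $\tilde O(k)$ points. Under the Orthogonal Vectors (OV) hypothesis, every lower bound in Table 1 also holds for the coefficient of $N$ in the running time of arbitrary algorithms, up to an arbitrarily small loss in the exponent (Theorem 4.4).

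**Remark 1.** The lower bounds concern discrete centers and factors below $\tau$. They do not cover unrestricted centers or the larger factors in [13, 14].

**Remark 2.** Several fine-grained hypotheses have recently been refuted [4, 15, 22]. These include the Strong Exponential Time Hypothesis, which was the usual justification for OV [25]. We know of no refutation of OV itself. Only Theorem 4.4 assumes it.

## 2 Preliminaries

### 2.1 Coresets and shortlists

A summary for discrete clustering has two tasks: estimating costs and supplying centers. We separate them.

**Definition 2.1.** A weighted set $\mathcal C\subseteq q(\mathbf D)$ is an *$\varepsilon$-coreset* if $|\mathrm{cost}_{\mathcal S}(\mathcal C)-\mathrm{cost}_{\mathcal S}(q(\mathbf D))|\le\varepsilon\,\mathrm{cost}_{\mathcal S}(q(\mathbf D))$ for every solution $\mathcal S$.

**Definition 2.2.** A *$\lambda$-shortlist* is a subset of $q(\mathbf D)$, of any size, that contains a $\lambda$-approximation.

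We prove all lower bounds for shortlists. They therefore apply to approximation algorithms, and also to algorithms that only prepare the input of a discrete clustering routine.

### 2.2 Aggregation queries

We use three standard operations [3, 13, 26, 27].

**Lemma 2.3.** *For an axis-parallel box $\square$, $\mathsf{CountRect}$ computes $|q(\mathbf D)\cap\square|$. For a rational point with $O(\log N)$-bit coordinates, $\mathsf{Nearest}$ returns a closest join result. Each takes $O^*(N)$ time and $O^*(\nu)$ bits. $\mathsf{SampleRect}$ returns $s$ independent uniform samples from a nonempty set $q(\mathbf D)\cap\square$, using $O^*(N+s)$ time and $O^*(\nu+s)$ bits.*

*Proof.* Each relation discards its tuples outside $\square$. From the leaves upward, it announces for each key the number of partial results in its subtree. This gives the count. A sample is drawn from the root downward, choosing each tuple in proportion to its count.

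For $\mathsf{Nearest}$, assign each attribute to one relation containing it. The squared distance is then a sum of tuple weights, so the same computation works with $(\min,+)$ in place of $(+,\times)$. ∎

We also need many nearly orthogonal vectors in low dimension.

**Lemma 2.4.** *For $n\ge1$ and $\xi\in(0,1)$, there are a perfect square $d_1=O(\xi^{-2}\log 2n)$ and unit vectors $u_1,\dots,u_n\in\{\pm d_1^{-1/2}\}^{d_1}$ with $\langle u_a,u_b\rangle\le\xi$ for $a\ne b$. They can be found in expected time $O(n^2d_1)$.*

*Proof.* With random signs, a pair violates the bound with probability at most $e^{-\xi^2d_1/2}$, by Hoeffding's inequality. Choose $d_1$ so that this is at most $1/n^2$, and repeat until no pair violates it. ∎

### 2.3 High level ideas

Place many join results at each of $k+1$ locations. Two locations must then share a center. If a single join result lies midway between them, the $k$-means cost of sharing is half of what it would be with a center at one of the two. Thus one result of negligible weight can change the optimum by a factor of $2$. In dimension $O(\log k)$, we can arrange for $\Omega(k^2)$ midpoints to be equally useful.

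It remains to make such a result hard to find. We repeat the coordinates in $h$ blocks and store each block in a different relation. Each relation offers some of the useful positions, so a typical join result takes different positions in different blocks. We call such a mixture a *blend*, and we design the geometry so that well-mixed blends are poor centers. To find a good center, the relations must find a position that many of them offer. This is a set intersection problem.

Section 3 gives this construction and two geometric gadgets for it. Section 4 derives the lower bounds, and Section 5 gives the matching algorithms.

## 3 From geometric gadgets to hard joins

A *gadget* consists of a finite set $P\subset\mathbb R^{d_0}$ of *clients*, a budget $k$, and a finite set $W\subset\mathbb R^{d_0}$ of *sites* partitioned into *groups* $W_1,\dots,W_K$.

A *blend* is a probability distribution $\beta$ on $W$. It is *$\eta$-spread* if $\beta(W_j)\le\eta$ for all $j$. We allow blends to act as centers, with distance
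$$\phi(p,\beta)=\big(\mathbb E_{w\sim\beta}\|p-w\|^2\big)^{1/2}.$$
The gadget has *gap $\lambda'$ at spread $\eta$* if there is a number $\Gamma\ge1$ with the following properties.

- **(G1)** For every $j$, some set of at most $k$ points of $P\cup W_j$ has cost at most $\Gamma$ on $P$.
- **(G2)** Every set of at most $k$ centers, each a client or an $\eta$-spread blend, has cost at least $\lambda'\Gamma$ on $P$.

Translating a gadget or scaling it up preserves its gap.

### 3.1 Hiding a gadget in a join

A *selection instance* consists of a set $\mathcal Y\subseteq[L]^h$ and sets $E_1,\dots,E_h\subseteq[L]\times[K]$. The *agreement* of a pair $(y,j)\in\mathcal Y\times[K]$ is the fraction of indices $i$ with $(y_i,j)\in E_i$. The instance is *positive* if some pair has agreement $1$. It is *negative* if all pairs have agreement at most $\eta$.

**Construction.** Let $h$, $\eta<1$ and $\lambda<\lambda'$ be constants. Take a selection instance and a gadget with gap $\lambda'$ at spread $\eta$, with the same $K$. Let $N$ be sufficiently large, with
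$$N\ge\max\{|\mathcal Y|,\,L|W|\}+|P|,\tag{1}$$
and suppose that $P\cup W$ has integer coordinates and diameter at most $N^2$. Translate it into $[0,N^2]^{d_0}$.

Set $g=h+6$ and $\Lambda=N^5$. The query is
$$R_0(F,Y_1,\dots,Y_h)\Join R_1(Y_1,\mathbf Z_1)\Join\dots\Join R_h(Y_h,\mathbf Z_h)\Join M_1(F,X_1)\Join\dots\Join M_g(F,X_g),$$
where each *block* $\mathbf Z_i$ has $d_0$ attributes. The star centered at $R_0$ is a join tree. We have $m=2h+7$ and $d=m+hd_0$.

Number the clients $p_1,p_2,\dots$, and fill the relations as follows.

- $R_0$ contains $(0,y)$ for each $y\in\mathcal Y$, and $(1,L+a,\dots,L+a)$ for each client $p_a$.
- For $i\in[h]$, $R_i$ contains $(\ell,\Lambda w)$ whenever $(\ell,j)\in E_i$ and $w\in W_j$. It also contains $(L+a,\Lambda p_a)$ for each client $p_a$.
- Each $M_l$ contains $(0,0)$ and $(1,1),\dots,(1,N-1)$.

Every relation has at most $N$ tuples, and all values lie in $[0,N^7]$.

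The results with $F=1$ are *copies* of clients. Each client has $H=(N-1)^g$ copies. The results with $F=0$ are *light*, and there are at most $N^{h+1}$ of them. A light result has blocks $\Lambda w_1,\dots,\Lambda w_h$ for some sites $w_i$. We call it *revealing* if more than $\eta h$ of these blocks come from one group.

**Correctness.** A shortlist decides the selection instance.

**Lemma 3.1.** *If the selection instance is negative, no join result is revealing. If it is positive, every $\lambda$-shortlist contains a revealing result.*

*Proof.* Suppose a light result extends the tuple $(0,y)$ and has $w_i\in W_j$. Then $(y_i,j)\in E_i$. A revealing result therefore gives a pair of agreement greater than $\eta$, which proves the first claim.

For the second claim, divide all distances between join results by $\Lambda\sqrt h$. The *shadow* $\bar x$ of a result $x$ is its client if $x$ is a copy. If $x$ is light, its shadow is the blend that picks $w_i$ for a uniformly random $i$.

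The $m$ attributes outside the blocks have values in $[0,N]$, so they contribute at most $\zeta=\sqrt m/N^4$ to any distance. Hence the distance from a copy of $p$ to a result $x$ lies in
$$[\phi(p,\bar x),\ \phi(p,\bar x)+\zeta].\tag{2}$$
Moreover, all distances between results are at most $2N^2$.

Let $(y,j)$ have agreement $1$. For each $w\in W_j$, there is a light result whose blocks all equal $\Lambda w$. So the centers in (G1) are shadows of join results. We have $(a+\zeta)^z\le a^z+3N^2\zeta$ for $0\le a\le N^2$, and thus
$$\mathsf{opt}\le H\big(\Gamma+3N^2\zeta|P|\big)+4N^4\cdot N^{h+1}=H\big(\Gamma+O(1/N)\big).$$

If a solution has no revealing result, its shadows are clients and $\eta$-spread blends. By (2) and (G2), its cost is at least $H\lambda'\Gamma$. Since $\Gamma\ge1$ and $\lambda'>\lambda$, this exceeds $\lambda\cdot\mathsf{opt}$ for large $N$. ∎

### 3.2 A gadget for factors below the threshold

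**Construction.** Fix an integer $r\ge2$, and constants $\xi\in(0,1)$ and $\eta\in(0,1/r^2)$. Let $\sigma=1-1/r$, and let $n,c\ge1$ be integers.

Take $r$ mutually orthogonal copies of $\mathbb R^{d_1}$ and a unit vector $e$ orthogonal to all of them. Let $u_{l,a}$ be the vector $u_a$ of Lemma 2.4 placed in the $l$-th copy. For $b\in[c]$, $x\in[n]^r$ and $i\in[r]$, define the sites and clients
$$w_{b,x}=2be+\sigma\sum_{l=1}^r u_{l,x_l},\qquad p_{b,x,i}=2be+\sum_{l\ne i}u_{l,x_l}.$$
We call $p_{b,x,1},\dots,p_{b,x,r}$ the *members* of $w_{b,x}$. They form a regular simplex with centroid $w_{b,x}$.

The client $p_{b,x,i}$ does not depend on $x_i$, so $|P|=crn^{r-1}$. Each site is its own group, so $K=cn^r$. The budget is $k=|P|-r+1$.

**Correctness.** We first record the distances, and then bound what a blend can save.

**Lemma 3.2.** *The gadget has the following properties.*

1. *A site is at squared distance $\sigma$ from each member, and at least $3\sigma(1-\xi)$ from every other client.*
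2. *Distinct clients are at squared distance at least $2(1-\xi)$.*
3. *Two distinct clients are both members of at most one site.*

*Proof.* Points with different values of $b$ are at squared distance at least $4$, so for the distance bounds we may fix $b$.

The squared distance from a site to a member is $\sigma^2+(r-1)(1-\sigma)^2=\sigma$. If $p_{b,x',i}$ is not a member of $w_{b,x}$, then $x'_l\ne x_l$ for some $l\ne i$. Each such $l$ contributes at least $1+\sigma^2-2\sigma\xi$ in place of $(1-\sigma)^2$. This is an increase of at least $2\sigma(1-\xi)$, which proves (1).

Two distinct clients with the same $i$ use different vectors in some subspace, which contributes at least $2-2\xi$. For clients with indices $i\ne i'$, the subspaces $i$ and $i'$ each contribute $1$. This proves (2).

Two distinct members of a site have different indices $i$, so together they determine $b$ and all of $x$. This proves (3). ∎

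Let $\theta=(1-\xi)(1-\eta r^2)\tau$.

**Lemma 3.3.** *If $\beta$ is $\eta$-spread and $J$ is a set of $j\le r$ clients, then $\sum_{p\in J}\phi(p,\beta)^z\ge(j-1)\theta$.*

*Proof.* We may assume $j\ge2$. Let $\pi_p$ be the probability that $p$ is a member of a site drawn from $\beta$.

If a site has $a$ members in $J$, then $a\le1+\binom a2$. By Lemma 3.2(3), any two clients are both members with probability at most $\eta$. Taking expectations gives
$$\sum_{p\in J}\pi_p\le1+\eta r^2/2.$$

By Lemma 3.2(1), $\phi(p,\beta)^2\ge\sigma(1-\xi)\big(\pi_p+3(1-\pi_p)\big)$. Since $x\mapsto x^{z/2}$ is concave,
$$\phi(p,\beta)^z\ge(1-\xi)\sigma^{z/2}\big(3^{z/2}-(3^{z/2}-1)\pi_p\big).$$
Summing over $J$ and using $3^{z/2}-1\le2$, we get
$$\sum_{p\in J}\phi(p,\beta)^z\ge(1-\xi)(1-\eta r^2)\,\sigma^{z/2}\big(1+(j-1)3^{z/2}\big).$$

It remains to check that $\sigma^{z/2}(1+(j-1)3^{z/2})\ge(j-1)\tau$. For $r\ge3$ this follows from $3\sigma\ge2$. For $r=j=2$ it says $1+3^{z/2}\ge2^z$, which holds for $z\in\{1,2\}$. ∎

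**Lemma 3.4.** *For $1\le\lambda<\tau$ and $r=r(\lambda)$, there are constants $\xi$, $\eta$ and $\lambda'>\lambda$ such that, for all $n$ and $c$, the gadget has gap $\lambda'$ at spread $\eta$. It has $K\ge kn/r$ groups and dimension $O(\log2n)$.*

*Proof.* For (G1), open one site and all clients other than its members. This uses $k$ centers and costs at most $\Gamma=r\sigma^{z/2}\ge1$.

For (G2), suppose the centers include $f$ blends. Then at least $r-1+f$ clients are not centers. Assign each of these to its nearest center.

If some blend receives $r$ or more of them, the cost is at least $(r-1)\theta$ by Lemma 3.3. Otherwise, a blend that receives $j$ clients accounts for cost at least $(j-1)\theta$. A client assigned to another client pays at least $\theta$, by Lemma 3.2(2). The total is then at least $\big((r-1+f)-f\big)\theta=(r-1)\theta$.

The gap is therefore
$$\frac{(r-1)\theta}{\Gamma}=(1-\xi)(1-\eta r^2)\,\tau\sigma^{1-z/2}.$$
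The quantity $\tau\sigma^{1-z/2}$ equals $2$ for $k$-means and $\sqrt{2-2/r}$ for $k$-median. It exceeds $\lambda$ by the choice of $r$, so it suffices to take $\xi$ and $\eta$ small. Finally, $K=n|P|/r\ge kn/r$, and the dimension is $rd_1+1$. ∎

Scaling by $r\sqrt{d_1}$ gives integer coordinates and diameter $O(c\sqrt{\log2n})$.

### 3.3 A gadget for factors close to one

In the second gadget, each site gives a small benefit to many clients. This allows far more groups, at the price of a smaller gap.

**Construction.** Let $0<\varepsilon\le1/200$, $s=\lfloor1/(50\varepsilon)\rfloor^2$ and $t=16s$. Then $t\ge256$. Let the budget $k\ge t$ be prime, and regard $1,\dots,t$ as distinct elements of $\mathbb F_k$.

Take vectors $u_a$, $a\in\mathbb F_k$, from Lemma 2.4 with $\xi=1/8$, and place them in each of $t$ orthogonal subspaces. The clients are the $kt$ vectors $u_{i,a}$. For each polynomial $f$ over $\mathbb F_k$ of degree at most $s$, there is a site
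$$w_f=\frac1{2\sqrt t}\sum_{i=1}^t u_{i,f(i)}.$$
These sites are distinct because $t>s$. Two sites are in the same group if their polynomials differ by a constant. Thus there are $K=k^s$ groups, each with $k$ sites.

**Correctness.**

**Lemma 3.5.** *The gadget has gap $1+\frac54\varepsilon$ at spread $1/16$. Its dimension is $O(t\log k)$.*

*Proof.* We have $\|u_{i,a}-w_f\|^2=\frac54-\langle u_a,u_{f(i)}\rangle/\sqrt t$. Define
$$\psi(x)=\big(\tfrac54-x/\sqrt t\big)^{z/2},\qquad G=\psi(0)-\psi(1).$$
On $[0,1]$, the function $\psi$ is decreasing and concave, with values in $[1,\frac54]$. Also, $G\ge1/\sqrt{5t}$.

For every client $u_{i,a}$, every group contains a site with $f(i)=a$. Opening a whole group proves (G1), with $\Gamma=kt\,\psi(1)$.

Now let $\beta$ be a $1/16$-spread blend, and let $\pi_{i,a}=\Pr_\beta[f(i)=a]$. Two independent draws $f,f'$ coincide with probability at most $1/16$, and otherwise agree on at most $s$ points. Hence
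$$\sum_{i,a}\pi_{i,a}^2=\mathbb E\,\big|\{i\in[t]:f(i)=f'(i)\}\big|\le s+t/16=t/8.\tag{3}$$
If $\beta$ serves $u_{i,a}$, this client pays at least
$$\psi\big(\pi_{i,a}+(1-\pi_{i,a})/8\big)\ge\psi(0)-(\pi_{i,a}+1/8)\,G.$$
A client served by a different client pays at least $(7/4)^{z/2}\ge\psi(0)$.

Consider at most $k$ centers as in (G2), and assign each client to a nearest one. Let $x_p$ be the value $\pi_{i,a}$ of the blend serving $p=u_{i,a}$, or $0$ if no blend serves $p$. By (3), $\sum_px_p^2\le kt/8$. Cauchy–Schwarz then gives
$$\sum_p(x_p+1/8)\le kt\,(1/\sqrt8+1/8)\le kt/2.$$
At most $k$ clients are themselves centers, so the total cost is at least
$$(kt-k)\psi(0)-\frac{ktG}2=kt\Big(\psi(1)+\frac G2-\frac{\psi(0)}t\Big)\ge\Gamma\Big(1+\frac1{10\sqrt t}\Big).$$
The last step uses $\frac1{2\sqrt{5t}}-\frac5{4t}\ge\frac1{8\sqrt t}$ for $t\ge256$, and $\psi(1)\le\frac54$. Finally, $10\sqrt t=40\sqrt s\le4/(5\varepsilon)$. ∎

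Scaling by $2\sqrt{td_1}$ gives integer coordinates and diameter $O(\sqrt{t\log k})$.

## 4 Lower bounds

We use three families of gadgets.

| Family | Gadget | Groups $K$ | Dimension |
|---|---|---|---|
| I | Lemma 3.4 with $n=1$ | $\Theta(k)$ | $O(1)$ |
| II | Lemma 3.4 with $c=1$ | $\Theta(k^{r/(r-1)})$ | $O(\log k)$ |
| III | Lemma 3.5 | $k^s$ | $O(\log k)$ |

In each family, $|P|=O(k)$ and $|W|=k^{O(1)}$. The scaled diameter is at most $N^2$ whenever $N$ is large and satisfies (1). For Family I, the query of Section 3.1 does not depend on $k$ or $N$.

### 4.1 Communication

We reduce from multiparty set disjointness.

**Lemma 4.1 (Bar-Yossef, Jayram, Kumar and Sivakumar [5]).** *Suppose $h\ge2$ parties hold subsets of a universe of size $U$. Either the subsets are pairwise disjoint, or they have one common element and are otherwise pairwise disjoint. Every bounded-error randomized blackboard protocol that distinguishes the two cases writes $\Omega(U/h^2)$ bits in the worst case.*

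**Theorem 4.2.** *Fix $1\le\lambda<\tau$ and $0<\varepsilon\le1/200$. Each of the following holds for infinitely many $k$, on instances with $N=k^{O(1)}$.*

1. *There is a fixed acyclic query on which computing a $\lambda$-shortlist requires $\Omega(k)$ bits per key.*
2. *There are acyclic queries with $m=O(1)$ and $d=O(\log k)$ on which computing a $\lambda$-shortlist requires $\Omega(k^{r/(r-1)})$ bits per key, where $r=r(\lambda)$. For $k$-means, this is $\Omega(k^2)$.*
3. *There are acyclic queries with $m=O(1)$ and $d=O(\log k)$ on which computing a $(1+\varepsilon)$-shortlist requires $\Omega(k^s)$ bits per key, where $s=\lfloor1/(50\varepsilon)\rfloor^2$.*

*Proof.* Take a gadget from Family I, II or III, respectively. Let $\eta$ be its spread and $h=\lceil1/\eta\rceil$. Choose $L$ with $|P|\le L\le k^{O(1)}$, and set
$$\mathcal Y=\{(\ell,\dots,\ell):\ell\in[L]\},\qquad N=L|W|+|P|.$$

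Let $E_1,\dots,E_h\subseteq[L]\times[K]$ be an input to Lemma 4.1. If the sets have a common element, the selection instance is positive. If they are pairwise disjoint, every agreement is at most $1/h\le\eta$, so it is negative.

Party $i$ builds $R_i$ from $E_i$. The other relations do not depend on the input, and party $1$ simulates their holders. The parties run the shortlist protocol, and the party that knows the output announces whether it contains a revealing result. By Lemma 3.1, this decides disjointness. Hence the protocol writes $\Omega(LK)$ bits on some input.

Every instance constructed here has $\nu=h(L+|P|)+2g+1=\Theta(L)$. So the protocol uses $\Omega(K)$ bits per key. ∎

By Lemma 2.3, an algorithm that reads the database only through $\mathsf{CountRect}$, $\mathsf{SampleRect}$ and $\mathsf{Nearest}$ needs $K/\log^{O(1)}k$ calls on these instances. This holds even if each call returns $L$ samples, where $L$ may be an arbitrarily large fixed power of $k$.

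Using Lemma 3.4 with general $n$ and $c$ gives a bound of $\Omega(kn)$ with $d=O(\log2n)$. Thus the factor $2^{\Omega(d)}$ incurred by grid constructions is necessary below the threshold, if the dependence on $k$ is to remain linear.

### 4.2 Running time

Theorem 4.2 does not bound the time of an algorithm that sees all relations at once. Such an algorithm can solve the selection instances above in near-linear time. We now construct instances in which $R_0$ combines a small number of keys in many ways.

**OV hypothesis.** For every $\delta>0$ there is a constant $c_0$ with the following property. Given two sets of $n_0$ binary vectors of dimension $\lceil c_0\log n_0\rceil$, no bounded-error randomized algorithm decides in $O(n_0^{2-\delta})$ time whether a vector of the first set is orthogonal to a vector of the second.

**Lemma 4.3.** *For all constants $c_0>0$ and $\rho,\eta\in(0,1)$, there is a constant $h$ such that the following holds for large $n_0$. Let $U$ and $V$ be lists of $n_0$ and $K\le n_0$ binary vectors of dimension $\lceil c_0\log n_0\rceil$. In time $\tilde O(n_0^{1+\rho})$, one can construct a selection instance with $|\mathcal Y|\le n_0^{1+\rho}$ and $L\le n_0^\rho$. It is positive if some $u\in U$ and $v\in V$ are orthogonal, and negative otherwise.*

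*Proof.* Let $t$ be a large constant, and let $h$ be a prime in $[2t/\eta,4t/\eta]$. Pad the vectors with zeros to length $t^2\ell$, where $\ell\le c_0t^{-2}\log n_0+2$. Index their coordinates by $(a,b,e)\in[t]\times[t]\times[\ell]$.

For a vector $u$, let $u_{b,e}$ be the polynomial over $\mathbb F_h$ of degree less than $t$ with $u_{b,e}(a)=u[a,b,e]$ for $a\in[t]$. Define
$$\Psi^{u,v}_e=\sum_{b=1}^t u_{b,e}\,v_{b,e}.$$
Since $h>t$, the vectors $u$ and $v$ are orthogonal exactly when every $\Psi^{u,v}_e$ vanishes on $[t]$.

A *certificate* is a tuple $(\Psi_1,\dots,\Psi_\ell)$ of polynomials of degree at most $2t-2$ that vanish on $[t]$. There are $h^{(t-1)\ell}$ certificates. For each $u\in U$ and each certificate, add to $\mathcal Y$ the tuple whose entry at $i\in\mathbb F_h$ is the label
$$\big((u_{b,e}(i))_{b,e},\ (\Psi_e(i))_e\big).$$
There are $L=h^{(t+1)\ell}$ possible labels.

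Identify $V$ with $[K]$. For a label $((x_{b,e}),(y_e))$ and a vector $v\in V$, put their pair in $E_i$ if
$$\sum_bx_{b,e}\,v_{b,e}(i)=y_e\quad\text{for all }e.$$

If $u$ and $v$ are orthogonal, the certificate $(\Psi^{u,v}_e)_e$ gives agreement $1$. If they are not, every certificate has $\Psi_e\ne\Psi^{u,v}_e$ for some $e$. The agreement is then at most $(2t-2)/h\le\eta$.

Finally, $\log L\le\frac{2c_0\log(4t/\eta)}{t}\log n_0+O(1)$. This is at most $\rho\log n_0$ if $t$, and then $n_0$, are large enough. There are fewer than $L$ certificates, so the size and time bounds follow. ∎

**Theorem 4.4.** *Assume the OV hypothesis, and let $\lambda,\varepsilon,r,s$ be as in Theorem 4.2. The following hold for bounded-error randomized algorithms that list their output explicitly.*

1. *For all $\alpha\in(0,1)$ and $\delta>0$, there is a fixed acyclic query for which no algorithm computes a $\lambda$-shortlist in $O(k^{1-\delta}N)$ time, even when $N^\alpha\le k\le2N^\alpha$.*
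2. *Suppose an algorithm handles all acyclic queries in time*
$$f(m)\,2^{o(d)}\big(k^\kappa N^{1+o(1)}+k^{O(1)}\big)$$
*for some function $f$. If it computes a $\lambda$-shortlist, then $\kappa\ge r/(r-1)$. If it computes a $(1+\varepsilon)$-shortlist, then $\kappa\ge s$.*

*Proof.* Suppose one of the statements fails. For part (1), use Family I with $N^\alpha\le k\le2N^\alpha$. For part (2), use Family II or III with $k=\Theta(N^\alpha)$. Here we choose $\alpha>0$ so small that $|W|$, the time to construct the gadget, and the term $k^{O(1)}$ are all $O(\sqrt N)$.

In every case, $K=\Omega(N^\alpha)$ and $|P|+|W|=O(N^{\alpha'})$ for some $\alpha'<1$. For constant $h$, the queries of Section 3.1 have $m=O(1)$ and $d=O(\log N)$, so $f(m)2^{o(d)}=N^{o(1)}$. The assumed algorithm therefore runs on them in time $O(KN^{1-\delta'})$, for some $\delta'\in(0,\alpha]$ that does not depend on $h$.

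Let $c_0$ be the constant of the OV hypothesis for $\delta'/3$. Let $\rho=\min\{\delta',1-\alpha'\}/2$, and take $h$ from Lemma 4.3. In part (1), this fixes the query.

Given an OV instance with $n_0$ vectors per set, let $N=\lceil2n_0^{1+\rho}\rceil$. Since $\alpha'+\rho<1$, for large $n_0$ we have $K\le n_0$, and condition (1) holds for the instances of Lemma 4.3.

Split the second set into $O(n_0/K)$ batches of $K$ vectors, repeating vectors if needed. For each batch, apply Lemma 4.3, build the database, compute a shortlist, and scan it for a revealing result. By Lemma 3.1, this decides whether the batch has an orthogonal pair. A majority over $O(\log n_0)$ runs makes all batches correct with high probability.

Since $N=O(KN^{1-\delta'})$, the total time is
$$\tilde O\Big(\frac{n_0}K\cdot KN^{1-\delta'}\Big)=\tilde O\big(n_0^{2+\rho-\delta'}\big)=O\big(n_0^{2-\delta'/3}\big).$$
This contradicts the hypothesis. ∎

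## 5 Matching algorithms

We first construct a coreset with polynomial dependence on $d$, and then add candidate centers to it. Throughout, $\mathcal O$ is an optimal solution and $\varepsilon\in(0,1)$.

### 5.1 A coreset from few aggregation queries

**Algorithm.** We regard a box as a set of integer points. Let $n_\square=|q(\mathbf D)\cap\square|$, and define the *load* of $\square$ as $n_\square\,\mathrm{diam}(\square)^z$.

Choose $v$ uniformly from $\{0,\dots,\Delta-1\}^d$. Consider the binary tree of boxes with root $[0,2\Delta)^d-v$, in which boxes are halved along the coordinates in cyclic order until they are single points.

Starting with the root, repeatedly replace a box of largest load by its two children. Stop after $B=112\,kd\log_2(2\Delta)$ splits, or when all loads are zero. Run this procedure $O(\log N)$ times with independent shifts, and keep the partition whose largest load is smallest.

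From each nonempty box of that partition, draw $s_0=\Theta(\varepsilon^{-2}d^8\log^2\Delta)$ samples, and give each the weight $n_\square/s_0$. Let $\mathcal C$ be the resulting weighted set.

**Correctness.** Let $\Phi=d^3\,\mathsf{opt}/k$, and call a box *heavy* if its load exceeds $\Phi$.

**Lemma 5.1.** *With high probability, the chosen partition has no heavy box.*

*Proof.* Boxes with more than one point occur at $d\log_2(2\Delta)$ depths of the tree. Fix one such depth. All its side lengths are $\ell$ or $\ell/2$, for some power of two $\ell$. Call a box *near* if it contains a point within $\ell_\infty$-distance $\ell/d$ of $\mathcal O$.

Fix $o\in\mathcal O$. In each coordinate, the integers within $\ell/d$ of $o$ span at most $2\ell/d$ unit gaps. Each gap separates boxes of this depth with probability at most $2/\ell$. The shifts of different coordinates are independent, so the expected number of near boxes is at most $k(1+4/d)^d\le e^4k$.

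Every box of this depth has diameter at most $\ell\sqrt d$. A heavy box that is not near therefore contributes at least
$$n_\square(\ell/d)^z\ge n_\square\,\mathrm{diam}(\square)^z/d^3>\mathsf{opt}/k$$
to the cost of $\mathcal O$. There are fewer than $k$ such boxes.

Since $e^4+1<56$, the whole tree has at most $B/2$ heavy boxes in expectation. With probability at least $1/2$, it has at most $B$.

Loads do not increase from parent to child. If a heavy box remained after $B$ splits, every split box would have been heavy, giving $B+1$ heavy boxes. Thus each run succeeds with probability at least $1/2$, and the best run succeeds with high probability. ∎

**Lemma 5.2.** *With high probability, $\mathcal C$ is an $\varepsilon$-coreset.*

*Proof.* Condition on a partition with no heavy box. Fix a solution $\mathcal S$, and let $Q=\mathrm{cost}_{\mathcal S}(q(\mathbf D))$. Then $\Phi\le d^3Q/k$. The quantity $\mathrm{cost}_{\mathcal S}(\mathcal C)$ is a sum of independent terms and has expectation $Q$.

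For a nonempty box, let $a_\square$ be the least value of $\phi(p,\mathcal S)$ over its join results, and let $\delta_\square=\mathrm{diam}(\square)$. Over these results, $\phi(p,\mathcal S)^z$ varies by at most $I_\square$, where $I_\square=\delta_\square$ for $z=1$ and $I_\square=2a_\square\delta_\square+\delta_\square^2$ for $z=2$. In both cases,
$$(n_\square I_\square)^2\le8\Phi\,n_\square a_\square^z+2\Phi^2.$$
Since $\sum_\square n_\square a_\square^z\le Q$, the squared ranges of the independent terms sum to at most
$$\frac{8\Phi Q+2(B+1)\Phi^2}{s_0}=O\Big(\frac{d^7\log\Delta}{s_0k}\Big)Q^2.$$

By Hoeffding's inequality, the error exceeds $\varepsilon Q$ with probability at most $2\exp\big(-\Omega(\varepsilon^2s_0k/(d^7\log\Delta))\big)$. There are at most $\Delta^{dk}$ solutions. A union bound completes the proof, for a large enough constant in $s_0$. ∎

**Running time.** The algorithm makes $O^*(k)$ calls to Lemma 2.3 and draws $O^*(k)$ samples. It takes $O^*(kN)$ time and $O^*(k)$ bits per key.

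### 5.2 From a coreset to a shortlist

**Algorithm.** We form a set $\mathcal C'\supseteq\mathcal C$ in one of three ways. Added points have weight zero.

- **(a)** Add nothing.
- **(b)** For each $p\in\mathcal C$ and each integer $0\le j\le\lceil\log_2(\sqrt d\Delta)\rceil$, take a grid of side $\varepsilon2^j/\lceil\sqrt d\rceil$. From every cell meeting the ball of radius $2^j$ around $p$, add one join result, if there is one.
- **(c)** For each multiset of $s_1=\lceil4/\varepsilon^2\rceil$ points of $\mathcal C$, add a join result nearest to their average.

**Correctness.**

**Lemma 5.3.** *There is a solution $\mathcal O'\subseteq\mathcal C'$ with $\mathrm{cost}_{\mathcal O'}(\mathcal C)\le\lambda_0\,\mathrm{cost}_{\mathcal O}(\mathcal C)$. Here $\lambda_0=\tau$ in case (a), and $\lambda_0=(1+2\varepsilon)^z$ in cases (b) and (c).*

*Proof.* Partition $\mathcal C$ into clusters $\mathcal C_o$ according to the nearest center $o\in\mathcal O$. Discard centers with empty clusters, and keep those that lie in $\mathcal C$. We replace each remaining center $o$ separately.

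In case (b), let $p\in\mathcal C$ be closest to $o$. Since $\|p-o\|\ge1$, some $j$ satisfies $\|p-o\|\le2^j\le2\|p-o\|$. The corresponding cell containing $o$ supplies a result $o'$ with $\|o-o'\|\le2\varepsilon\,\phi(o,\mathcal C)$. Hence $\|p'-o'\|\le(1+2\varepsilon)\|p'-o\|$ for every $p'\in\mathcal C$.

For the other cases, define
$$\omega(p)=w(p)\|p-o\|^{z-2},\qquad G(x)=\sum_{p\in\mathcal C_o}\omega(p)\|p-x\|^2.$$
Then $G(o)=\mathrm{cost}_{\{o\}}(\mathcal C_o)$, and
$$\mathrm{cost}_{\{x\}}(\mathcal C_o)\le\big(G(x)/G(o)\big)^{z/2}\,G(o).\tag{4}$$
This is an identity for $z=2$ and the Cauchy–Schwarz inequality for $z=1$.

Normalize $\omega$ to a distribution with mean $\mu$ and variance $V=\mathbb E\|p-\mu\|^2$. Then $G(x)$ is proportional to $V+\|x-\mu\|^2$.

In case (a), some $p\in\mathcal C_o$ has $\|p-\mu\|^2\le V$. So $G(p)\le2G(o)$, and (4) gives the factor $\tau$.

In case (c), the average of $s_1$ independent draws has expected squared distance $V/s_1$ from $\mu$. So some average $\hat\mu$ has $\|\hat\mu-\mu\|\le\varepsilon\sqrt V/2$. The result $x$ added for $\hat\mu$ satisfies $\|x-\hat\mu\|\le\|o-\hat\mu\|$, and hence $\|x-\mu\|\le\|o-\mu\|+\varepsilon\sqrt V$. It follows that
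$$\sqrt{V+\|x-\mu\|^2}\le\sqrt{V+\|o-\mu\|^2}+\varepsilon\sqrt V.$$
Thus $G(x)\le(1+\varepsilon)^2G(o)$, and (4) completes the proof. ∎

Let $\mathcal S$ be a $\gamma$-approximation for the discrete problem on the weighted set $\mathcal C'$. Lemmas 5.2 and 5.3 give
$$\mathrm{cost}_{\mathcal S}(q(\mathbf D))\le\frac{\mathrm{cost}_{\mathcal S}(\mathcal C)}{1-\varepsilon}\le\frac{\gamma\lambda_0\,\mathrm{cost}_{\mathcal O}(\mathcal C)}{1-\varepsilon}\le\gamma\lambda_0\,\frac{1+\varepsilon}{1-\varepsilon}\,\mathsf{opt}.$$
If the routine needs positive weights, give each added point weight $\varepsilon/(|\mathcal C'|d\Delta^2)$. This changes the cost of any solution by at most $\varepsilon\le\varepsilon\cdot\mathsf{opt}$.

**Running time.** In case (b), the cells for one pair $(p,j)$ lie in a ball of radius $2^{j+1}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(18/\varepsilon)^d$ such cells. They can be enumerated by a search from $p$, and each needs one counting call and at most one sampling call. Case (c) makes at most $|\mathcal C|^{s_1}$ calls to $\mathsf{Nearest}$.

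Rescaling $\varepsilon$ by a constant, we obtain the following theorem.

**Theorem 5.4.** *Let $q$ be acyclic, let $\mathbf D$ have polynomially bounded integer values, and let $\varepsilon\in(0,1)$ be constant. Let $(\lambda,b)$ be any of the pairs*
$$(\tau+\varepsilon,\ k),\qquad\big(1+\varepsilon,\ k\,(2/\varepsilon)^{O(d)}\big),\qquad\big(1+\varepsilon,\ k^{O(1/\varepsilon^2)}\big).$$
*A randomized algorithm computes a weighted set $\mathcal C'\subseteq q(\mathbf D)$ of size $O^*(b)$, using $O^*(bN)$ time and $O^*(b)$ bits per key. With high probability, every $\gamma$-approximation for the discrete problem on $\mathcal C'$ is a $\lambda\gamma$-approximation for $q(\mathbf D)$. In particular, $\mathcal C'$ is a $\lambda$-shortlist.*

A party in a protocol can solve the problem on $\mathcal C'$ exactly, so the communication bounds hold with $\gamma=1$. For a fixed cyclic query, the hypertree decomposition used in [13] gives the same time bounds with $N$ replaced by $N^{\mathsf{fhw}}$, where $\mathsf{fhw}$ is the fractional hypertree width.

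## 6 Conclusion

We showed that, with $O^*(k)$ bits per key, the approximation thresholds for discrete clustering on acyclic joins are $\sqrt2$ for $k$-median and $2$ for $k$-means. In unbounded dimension, factor $1+\varepsilon$ costs $k^{\Theta(1/\varepsilon^2)}$ bits per key. Under the OV hypothesis, the same thresholds and order of exponent govern the time needed to find the candidate centers.

Several questions remain. We do not know the exact exponent of $k$ for a given factor below the threshold. In particular, it is open whether $O^*(k^2)$ bits per key suffice for some $k$-means factor below $2$. Our threshold gadget also depends on opening at most $k$ centers, and it would be interesting to find the thresholds when $(1+\varepsilon)k$ centers are allowed.
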